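\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbu}{\bar{\mathbf{u}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Robust Output-Feedback MPC for Generic Nonlinear Systems under
Small Noise: Square-Root Margins without Uniform Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for nonlinear output-feedback model predictive control (MPC)
usually require an observer that converges under every input. We remove
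this requirement for discrete-time systems with nonlinear drift, linear
input and output maps, and compact constraints. For almost every $C^3$
drift, even with a single sensor, a small probing signal makes the state
recoverable along every admissible plan. If the noise bound $\delta$ and
the initial estimation error are small, and the terminal set is robustly
invariant, the resulting MPC is recursively feasible and satisfies all
constraints, with margins that settle at $O(\sqrt\delta)$. Whenever some
state-feedback controller is safe with disturbance level and clearance
$\varrho$, terminal ingredients exist that make the MPC feasible for noise
of order $\varrho^2$ and initial error of order $\varrho$. On an open set
of planar systems, no causal controller attains a better exponent. We also
obtain H\"older margins for all analytic systems that satisfy an
observability rank condition.
\end{abstract}

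\section{Introduction}
\IEEEPARstart{S}{afety} in model predictive control (MPC) rests on
recursive feasibility: a solution of the current optimization problem must
ensure that the next one has a solution too \cite{RMD}. Tube methods
secure this under bounded disturbances by planning sets of states
\cite{LCRM}.

For a robot, the accuracy of the state estimate often depends on the plan.
A vehicle that measures only its position can infer its heading while it
moves, but not while it stands still. A planner may thus select the very
inputs under which estimation fails.

Robust output-feedback MPC generally excludes this situation. Linear
designs use a stable Luenberger or interval observer \cite{MRFA,DERP}.
Brown, Khajenejad, Suresh and Mart\'inez \cite{BKSM} treat nonlinear
systems with bounded Jacobian. Their main theorem asserts recursive
feasibility and constraint satisfaction, given constant observer and
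controller gains that make two comparison matrices stable. The broader
framework of K\"ohler, M\"uller and Allg\"ower \cite{KMA} uses incremental
stabilizability and incremental input/output-to-state stability (i-IOSS),
and the recent analysis \cite{SBM} assumes exponential i-IOSS uniformly in
the input. Indeed, i-IOSS is necessary for an observer that is robustly
stable under all inputs \cite{ART}. Observability under all inputs is
generic when outputs outnumber inputs \cite{AV}. With one input and one
output, however, even i-IOSS fails on an open set of systems
(Section~\ref{sec:planar}).

An alternative is to choose the input with estimation in mind. This idea
goes back to universal inputs \cite{Sus} and underlies the stabilization
results in \cite{Cor,ST,BGSS}. In MPC, it appears as an observability
constraint \cite{FNS}, or as an exciting input that the tube treats as a
disturbance \cite{HT,MB}, a device that we adopt. One can also optimize a
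trajectory jointly with a linear output feedback \cite{LZZC}. To our
knowledge, these works do not determine how much excitation suffices along
an arbitrary plan, or how much noise can then be tolerated.

\textit{Statement of Contributions.} We extend the guarantee of
\cite[Theorem 1]{BKSM} to systems for which neither of its gains exists.
For compact constraints, any input matrix, any nonzero output matrix and
almost every $C^3$ drift, we prove recursive feasibility and safety with
no further detectability assumption (Proposition~\ref{prop:generic} and
Theorem~\ref{thm:main}). We require a robustly invariant terminal set, a
small initial error and a small noise bound $\delta$, and the margins
settle at $O(\sqrt\delta)$. If any state-feedback controller is safe with
disturbance level and clearance $\varrho$, the terminal set exists for
noise of order $\varrho^2$ and initial error of order $\varrho$. These
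exponents are optimal among all causal controllers on an open set of
systems (Theorem~\ref{thm:lower} and Section~\ref{sec:planar}). Analytic
systems satisfying an observability rank condition are covered with
H\"older margins. If the observer gain of \cite{BKSM} does exist, we need
neither smallness nor probing. If the controller gain exists, the
optimization has the size of a nominal MPC problem, and the usual terminal
conditions give practical stability (Theorem~\ref{thm:stab}).

\emph{Notation:} We write $\|\cdot\|$ for the infinity norm and its
induced norm, $\B_r$ for the closed ball of radius $r$ about the origin,
and $\oplus$ for the Minkowski sum. Absolute values and inequalities of
vectors and matrices are entrywise, and $\mathbf 1$ is the vector of ones.
The spectral radius of $M$ is $\rho(M)$, the Jacobian of $f$ is $J_f$, and
$|\beta|$ is the order of a multi-index $\beta$.

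\section{Preliminaries}
We use three standard tools. The first is a volume bound: for $0<t\le1$,
every subset $S$ of the unit ball of a $d$-dimensional normed space
contains a \emph{$t$-net} of at most $(3/t)^d$ points, that is, a set
within distance $t$ of every point of $S$. The second bounds sublevel sets
of polynomials.

\begin{prop}[\cite{BG}]\label{prop:remez}
Let $P\neq0$ be a real polynomial of degree at most $q\ge1$, and let $\xi$
be uniformly distributed on $Q=[-1,1]^d$. Then, for $t>0$,
\[
\Pr(|P(\xi)|\le t)\le 4d\,\big(t/\max\nolimits_Q|P|\big)^{1/q}.
\]
\end{prop}

The third is a dimension count of the kind used in \cite{SYC}.

\begin{prop}\label{prop:null}
Let $b:\real^d\to\real^{d'}$ and $H:\real^d\to\real^{d'\times D}$ be
locally Lipschitz, with $d'>d$. For almost every $P\in\real^D$, the
equation $b(\zeta)+H(\zeta)P=0$ has no solution $\zeta$ at which
$H(\zeta)$ is surjective.
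\end{prop}
\begin{proof}
On the open set where a fixed $d'\times d'$ minor of $H$ is nonzero, the
equation expresses $d'$ coordinates of $P$ as locally Lipschitz functions
of $\zeta$ and the other coordinates. The exceptional $P$ therefore lie in
finitely many locally Lipschitz images of open subsets of
$\real^{D-d'+d}$. These images are null.
\end{proof}

\section{Problem Formulation}
\subsection{System Dynamics}
As in \cite{BKSM}, the system is
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\real^n$, $u_k\in\real^m$, $y_k\in\real^p$ and
$f\in C^1(\real^n,\real^n)$. After absorbing the midpoints of the noise
intervals into $f$ and $y$, we have $\|w_k\|,\|v_k\|\le\delta$. The
controller knows $f$, $B$, $C$, $\delta$, and an estimate $z_0$ and a
radius $r_0>0$ with $\|x_0-z_0\|\le r_0$.

\subsection{Control Objective}
The controller should minimize a finite-horizon cost while keeping
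$x_k\in\X$ and $u_k\in\U$ for every noise realization. The sets $\X$ and
$\U$ are closed and need not be convex. Our benchmark is what can be
achieved when the state is known.

\begin{defn}
A causal controller with exact access to the state is
\emph{$\varrho$-safe} if, from $x_0=z_0$ and for all disturbances with
$\|w_k\|\le\varrho$, it ensures $x_k\oplus\B_\varrho\subset\X$ and
$u_k\oplus\B_\varrho\subset\U$ for all $k$.
\end{defn}

\subsection{System Assumptions}
Let $\phi_k(x,\bu)$ be the noise-free state after $k$ steps from $x$ under
the input sequence $\bu$, and put
\[
Y_k=(C\phi_0,\dots,C\phi_{k-1}),\quad
\Phi_k=\partial_x\phi_k,\quad \mathcal O_k=\partial_xY_k .
\]
A pair $(x,\bu)$ of length $\tau$ is \emph{admissible} if
$\phi_k(x,\bu)\in\X$ and $u_k\in\U$ for $0\le k<\tau$. For compact $\X$
and $\U$, these pairs form a compact set.

\begin{defn}\label{def:order}
System \eqref{eq:sys}, with $f\in C^{q+1}$, is \emph{detectable of order
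$q$} if there is $\tau\ge1$ such that, for every admissible $(x,\bu)$ of
length $\tau$ and every $e\ne0$, the equations
\begin{equation}\label{eq:hidden}
\partial_{\bu}^\beta\mathcal O_\tau(x,\bu)\,e=0\quad\text{for all }|\beta|\le q
\end{equation}
imply $\|\Phi_\tau(x,\bu)e\|<\|e\|$.
\end{defn}

For $q\ge1$, an unstable direction may be completely invisible along a
plan, provided that a change of input reveals it.

\begin{assumption}\label{ass:det}
One of the following holds. Each case fixes an exponent $\omega$.
\begin{enumerate}
\item[(a)] There are matrices $L$ and $M_L$ with $|J_f(x)-LC|\le M_L$ on
$\X$ and $\rho(M_L)<1$. Here $\omega=1$.
\item[(b)] $\X$ and $\U$ are compact, $f\in C^3$, and the system is
detectable of order one. Here $\omega=1/2$.
\item[(c)] $\X$ and $\U$ are compact, $f\in C^{q+2}$, and the system is
detectable of order $q\ge2$. Here $\omega$ is any number in
$[\frac1{q+2},\frac1{q+1})$.
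\end{enumerate}
\end{assumption}

\begin{rem}
The observer half of \cite[Assumption 2]{BKSM} gives (a), with
$M_L=|A-LC|+\overline F_\mu$ in the notation of that paper. In turn, (a)
implies detectability of order zero, because $\mathcal O_\tau e=0$ gives
$|\Phi_\tau e|\le M_L^\tau|e|$.
\end{rem}

Unlike (a), condition (b) almost never fails.

\begin{prop}\label{prop:generic}
Let $B$ be arbitrary and $C\ne0$.
\begin{enumerate}
\item[(i)] Let $f_0\in C^3$. For Lebesgue almost every polynomial map
$P:\real^n\to\real^n$ of degree at most $6n-1$, the drift $f=f_0+P$
satisfies Assumption~\ref{ass:det}(b), with $\tau=2n+2$, for all compact
$\X$ and $\U$.
\item[(ii)] For fixed compact $\X$ and $\U$, detectability of order one
persists under $C^2$-small perturbations of $f$.
\item[(iii)] Let $f$ be analytic and $\X,\U$ compact. Suppose that for all
$x\in\X$ and $e\ne0$ there are $k$ and $\bu\in\real^{mk}$ with
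$\mathcal O_k(x,\bu)e\ne0$. Then the system is detectable of some finite
order.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Suppose that \eqref{eq:hidden} holds with $q=1$ and $\tau=2n+2$ for
some $(x,\bu)$, admissible or not, and that $\Phi_\tau e\neq0$. We show
that this confines $P$ to a null set. Write $x_k=\phi_k(x,\bu)$ and
$e_k=\Phi_ke$, so that all $e_k$ are nonzero. Let $C_1$ be a nonzero row
of $C$. For $k\ge1$, the vector $e_k$ does not depend on $u_{k-1}$. Hence
the gradient of $C_1e_{k+1}=C_1J_f(x_k)e_k$ with respect to $u_{k-1}$ is
$B^\top\nabla^2(C_1f)(x_k)e_k$. After discarding time zero and
renumbering, we have $e_k\in\ker C_1\setminus\{0\}$ and
\begin{subequations}\label{eq:path}
\begin{align}
f(x_k)+Bu_k&=x_{k+1},\label{eq:p0}\\
J_f(x_k)e_k&=e_{k+1},\label{eq:p1}\\
B^\top\nabla^2(C_1f)(x_k)e_k&=0\label{eq:p2}
\end{align}
\end{subequations}
for $0\le k<2n$. Only the range of $B$ matters here, so we may assume
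that $B$ has rank $m$.

The trajectory may revisit points, which makes some of these equations
dependent. Call an index $k$ \emph{fresh} if
\[
e_k\notin\operatorname{span}\{e_i: i<k,\ x_i=x_k\}.
\]
Let $t\ge1$ be the first index below $2n$ that is not fresh, and let
$t=2n$ if there is none. Let $\nu$ be the number of distinct points among
$x_0,\dots,x_{t-1}$. Keep \eqref{eq:p1} for all $k<t$, and keep
\eqref{eq:p0} and \eqref{eq:p2} only at the first visit to each of the
$\nu$ points. This leaves $(n+m)\nu+nt$ scalar equations, all affine in
$P$.

Their linear part is surjective. To see this, fix one of the $\nu$ points.
For each other point, take the cube of an affine function that vanishes
there but not at the fixed point. Multiplying the product of these cubes
by a quadratic realizes any second-order jet at the fixed point and the
zero jet at the others. The degree is at most $3\nu-1\le6n-1$. Thus the
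values, Jacobians and Hessians of $P$ at the $\nu$ points can be assigned
independently. By freshness, the vectors $e_k$, $k<t$, attached to one
point are linearly independent. Finally, $S\mapsto B^\top Se_k$ maps the
symmetric matrices onto $\real^m$.

Now count the unknowns. The points and the first-visit inputs contribute
$(n+m)\nu$. The vectors $e_0,\dots,e_{t-1}\in\ker C_1$ contribute
$(n-1)t-1$, once we scale them so that one coordinate of $e_0$ in a basis
of $\ker C_1$ equals one. The pair $(x_t,e_t)$ contributes at most $t$.
This is clear if $t=2n$. Otherwise, $x_t$ is an earlier point and $e_t$ is
a combination of at most $t$ earlier vectors. In total there are at most
$(n+m)\nu+nt-1$ unknowns, and the equations are locally Lipschitz in them.
Apply Proposition~\ref{prop:null} to each of the finitely many choices of
$t$, pattern of revisits and normalized coordinate.

(ii) Suppose that $f_i\to f$ in $C^2$ on $\X$, and that each $f_i$
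violates Definition~\ref{def:order}, with the $\tau$ of $f$, at some
$(x,\bu,e)$ with $\|e\|=1$. A limit point of these triples violates the
definition for $f$, a contradiction.

(iii) By compactness of $\X\times\{\|e\|=1\}$, one length $k=\tau$ serves
for all $(x,e)$. The analytic function
$\bu\mapsto\mathcal O_\tau(x,\bu)e$ is not identically zero, so it has a
nonzero derivative of some order at every $\bu$. The sets of admissible
$(x,\bu)$ and unit vectors $e$ satisfying \eqref{eq:hidden} are therefore
compact, decrease with $q$, and have empty intersection. Hence one of them
is empty.
\end{proof}

Throughout the paper, ``almost every drift'' is meant in the sense of (i).

\section{Probing Observer and Predictor Design}
\subsection{Probing Inputs}
This subsection concerns cases (b) and (c). Split an input sequence of
length $T=I\tau$ into windows $\bu^0,\dots,\bu^{I-1}$ of length $\tau$.
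The rows of $\mathcal O_T(x,\bu)$ that belong to window $i$ are
\begin{equation}\label{eq:block}
\mathcal O_\tau(\phi_{i\tau},\bu^i)\,\Phi_{i\tau},
\end{equation}
where $\phi_{i\tau}$ and $\Phi_{i\tau}$ depend only on $x$ and the earlier
windows. Define
\[
A_i(x,\bu,e)=\max_{|\beta|\le q}
\|\partial_{\bu}^\beta\mathcal O_\tau(\phi_{i\tau},\bu^i)\,\Phi_{i\tau}e\|,
\]
with $q=1$ in case (b). We first show that a direction which does not
decay can be revealed in many windows.

\begin{lem}\label{lem:active}
For each integer $W\ge1$ there are $T=I\tau$ and $\gamma>0$ with the
following property. If $(x,\bu)$ is admissible of length $T$, $\|e\|\le1$
and $\|\Phi_Te\|\ge1/8$, then at least $W$ windows are \emph{active} for
$e$, meaning that $A_i(x,\bu,e)\ge\gamma$.
\end{lem}
\begin{proof}
By compactness, there is $\lambda\in(0,1)$ such that \eqref{eq:hidden}
implies $\|\Phi_\tau e\|\le\lambda\|e\|$ on admissible pairs. There is
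also $\Lambda\ge1$ with $\|\Phi_\tau\|\le\Lambda$ on these pairs. Choose
$I>W$ with $\Lambda^W\lambda^{I-W}<1/8$. If fewer than $W$ of the $A_i$
were positive, we would have $\|\Phi_Te\|<1/8$. So the $W$th largest $A_i$
is a positive continuous function on the compact set of triples in the
statement. Let $\gamma$ be a positive lower bound for it.
\end{proof}

One probing sequence must reveal all such directions at once. We find it
by combining a net with small-ball estimates, as is done for rectangular
random matrices \cite{RV}. The essential point is that, in a suitable
norm, the size of the net does not depend on the probing amplitude.

\begin{lem}\label{lem:one}
In case (b), there are $T$ and $\sigma,\bar\eta\in(0,1]$ with the
following property. Let $(x,\bbu)$ be admissible of length $T$, and let
$0<\eta\le\bar\eta$. For at least half of all $\xi\in[-1,1]^{mT}$, by
volume, there is a matrix $G$ with
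\begin{equation}\label{eq:lp}
\|\Phi-G\mathcal O\|\le\tfrac14,\qquad \|G\|\le\frac1{\sigma\eta},
\end{equation}
where $\Phi=\Phi_T(x,\bbu+\eta\xi)$ and
$\mathcal O=\mathcal O_T(x,\bbu+\eta\xi)$.
\end{lem}
\begin{proof}
Take $T$ and $\gamma$ from Lemma~\ref{lem:active} with $W=n+1$. Let
$\Phi^0$ and $\mathcal O^0$ be the matrices at $\xi=0$. By Taylor's
theorem, there is $c_1\ge1$, independent of $(x,\bbu)$, $\xi$ and
$\eta\le1$, such that
\begin{gather*}
\|\Phi-\Phi^0\|\le c_1\eta,\qquad \|D(\xi)\|\le c_1,\\
\|\mathcal O-\mathcal O^0-\eta D(\xi)\|\le c_1\eta^2,
\end{gather*}
where $D(\xi)$ is the derivative of $\mathcal O_T$ in the input direction
$\xi$. Choose $\sigma\in(0,1]$, and then $\bar\eta$, so that
\begin{equation}\label{eq:sigma}
\Big(\frac3\sigma\Big)^n\Big(\frac{6c_1\sigma}\gamma\Big)^{n+1}\le\frac12,
\quad c_1\bar\eta\le\min\Big\{\sigma,\frac18,\frac\gamma4\Big\}.
\end{equation}

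Call $\xi$ \emph{bad} if some $e$ with $\|e\|\le1$ has
$\|\mathcal Oe\|\le\sigma\eta$ and $\|\Phi e\|>1/4$. Such an $e$ satisfies
$\|\mathcal O^0e/\eta+D(\xi)e\|\le2\sigma$ and belongs to
\[
S=\{e:\|e\|_*\le1,\ \|\Phi^0e\|\ge1/8\},
\]
where $\|e\|_*=\max\{\|e\|,\|\mathcal O^0e\|/(3c_1\eta)\}$. The set $S$
does not depend on $\xi$. Fix a $\sigma$-net of $S$ for the norm
$\|\cdot\|_*$, with at most $(3/\sigma)^n$ points. If $\xi$ is bad, the
net point $e'$ nearest to $e$ satisfies
\begin{equation}\label{eq:small}
\|\mathcal O^0e'/\eta+D(\xi)e'\|\le2\sigma+3c_1\sigma+c_1\sigma\le6c_1\sigma .
\end{equation}

Now fix a net point $e'$ and draw $\xi$ uniformly. At least $n+1$ windows
of $(x,\bbu)$ are active for $e'$. Since
$\|\mathcal O^0e'\|\le3c_1\eta<\gamma$, each is active through a
derivative with $|\beta|=1$. By \eqref{eq:block}, the rows of $D(\xi)e'$
in window $i$ depend only on $\xi^0,\dots,\xi^i$. If the window is active,
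one of these rows has a coefficient of magnitude at least $\gamma$ on an
entry of $\xi^i$. Conditionally on the earlier windows, this row obeys the
bound in \eqref{eq:small} with probability at most $6c_1\sigma/\gamma$.
Thus \eqref{eq:small} has probability at most
$(6c_1\sigma/\gamma)^{n+1}$. By a union bound and \eqref{eq:sigma}, at
most half of all $\xi$ are bad.

If $\xi$ is not bad, homogeneity gives
\[
\|\Phi e\|\le\tfrac14\max\{\|e\|,\|\mathcal Oe\|/(\sigma\eta)\}
\quad\text{for all }e .
\]
Each row of $\Phi$ thus defines a functional of norm at most $1/4$ on the
subspace of vectors $(e,\mathcal Oe/(\sigma\eta))$. Extending the rows by
the Hahn--Banach theorem gives $\Phi=E+G\mathcal O$ with
$\|[E\ \ \sigma\eta G]\|\le1/4$, which implies \eqref{eq:lp}.
\end{proof}

Condition \eqref{eq:lp} is a linear program in $G$. One can draw $\xi$
until it is feasible, which takes at most two draws on average. Every
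accepted draw is certified, so the guarantees below involve no probability
of failure.

At higher orders, the linearization error can hide the effect of probing.
We therefore compare trajectories directly.

\begin{lem}\label{lem:high}
In case (c), there is $T$ such that the following holds for every $c_0>0$
and all $r>0$ below a threshold depending on $c_0$. For each admissible
$(x,\bbu)$ of length $T$, there is $\xi\in[-1,1]^{mT}$ such that, with
$\bu=\bbu+r\xi$ and for all $x',x''\in x\oplus\B_r$,
\begin{multline}\label{eq:sec}
\|Y_T(x',\bu)-Y_T(x'',\bu)\|\le c_0r^{1/\omega}\\
\Longrightarrow\ \|\phi_T(x',\bu)-\phi_T(x'',\bu)\|\le r/3 .
\end{multline}
\end{lem}
\begin{proof}
Write $1/\omega=q+1+\chi$, where $0<\chi\le1$. Apply
Lemma~\ref{lem:active} with $W>2nq(q+\chi)/\chi$. All $O(\cdot)$ terms
below are uniform in $x,\bbu,x',x''$ and $\xi$. With $e=(x'-x'')/(2r)$ and
$k\le T$,
\begin{equation}\label{eq:diff}
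\frac{\phi_k(x',\bu)-\phi_k(x'',\bu)}{2r}=\Phi_k(x,\bbu)e+O(r).
\end{equation}
For small $r$, a pair violating \eqref{eq:sec} therefore lies in the set
$S$ of pairs with $\|\Phi_T(x,\bbu)e\|\ge1/8$. Fix an $r^{1/\omega}$-net
of $S$ with $O(r^{-2n(q+\chi)})$ points. If \eqref{eq:sec} fails, some
pair in the net satisfies
\begin{equation}\label{eq:near}
\|Y_T(x',\bu)-Y_T(x'',\bu)\|\le c_0'r^{1/\omega},
\end{equation}
where $c_0'$ depends on $c_0$ and a Lipschitz constant of $Y_T$.

Fix a pair in the net and draw $\xi$ uniformly. Let window $i$ be active
for $e$, and condition on the earlier windows. This fixes the two states
$x'_i,x''_i$ at time $i\tau$, which are within $O(r)$ of
$\phi_{i\tau}(x,\bbu)$. Consider
\begin{align*}
g(\mathbf v)&=\big(Y_\tau(x'_i,\mathbf v)-Y_\tau(x''_i,\mathbf v)\big)/(2r)\\
&=\int_0^1\mathcal O_\tau\big(x''_i+t(x'_i-x''_i),\mathbf v\big)\,
\frac{x'_i-x''_i}{2r}\,dt .
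\end{align*}
Its derivatives of order $q+1$ are $O(1)$ near $\bbu^i$. By
\eqref{eq:diff}, one of its derivatives of order at most $q$ has norm at
least $\gamma-O(r)\ge\gamma/2$ at $\bbu^i$. So one component of
$r^{-q}g(\bbu^i+r\xi^i)$ equals $P(\xi^i)+O(r)$, where $P$ has degree at
most $q$ and a coefficient of magnitude at least $\gamma/(2\,q!)$. By
equivalence of norms, the maximum of $|P|$ on the cube is bounded below by
a positive constant.

Inequality \eqref{eq:near} forces $|P(\xi^i)|=O(r^\chi)$. By
Proposition~\ref{prop:remez}, this has conditional probability
$O(r^{\chi/q})$. Multiplying over $W$ active windows and summing over the
net, we find that \eqref{eq:sec} fails with probability
$O(r^{W\chi/q-2n(q+\chi)})$. This is less than one for small $r$.
\end{proof}

\subsection{Interval Observer}
The observer works in blocks of $T$ steps. At time $k=jT$, a planner
receives the estimate $z_k$ and announces inputs
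$\bbu=(\bar u_k,\dots,\bar u_{k+T-1})$. Within the block we set
\begin{equation}\label{eq:z}
z_{k+\ell}=\phi_\ell(z_k,\bbu),\qquad 0\le\ell<T .
\end{equation}
The plant receives $\bu=\bbu+\eta\xi$, and the outputs
$\mathbf y=(y_k,\dots,y_{k+T-1})$ determine $z_{k+T}$. The plan is fixed
before $\xi$ is chosen, so the planner cannot cancel the probing.

\begin{prop}\label{prop:obs}
Under Assumption~\ref{ass:det}, there are $T\ge1$, $\Gamma\ge1$,
$\theta\in(0,1)$, $\bar r\in(0,\infty]$, and rules for probing and
updating, with the following property. Suppose that
\begin{equation}\label{eq:smallness}
\max\{r_0,\delta^\omega\}\le\bar r,
\end{equation}
and define
\begin{equation}\label{eq:eps}
\eps_k=\Gamma\max\{\theta^kr_0,\delta^\omega\}.
\end{equation}
If $z_k\oplus\B_{\eps_k}\subset\X$ and $\bar u_k\in\U$ for all $k<jT$,
then for all $k<jT$,
\begin{equation}\label{eq:obs}
\begin{gathered}
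\|x_k-z_k\|\le\eps_k,\qquad \|u_k-\bar u_k\|\le\eps_k,\\
\|z_{k+1}-f(z_k)-B\bar u_k\|\le\eps_k .
\end{gathered}
\end{equation}
The constants do not depend on $r_0$, $\delta$ or the plan, and they
remain valid for all subsets of $\X$ and $\U$. In case (a), $T=1$,
$\bar r=\infty$ and $u_k=\bar u_k$.
\end{prop}
\begin{proof}
In case (a), let $z_{k+1}=f(z_k)+Bu_k+L(y_k-Cz_k)$. Define
$\bar e_0=r_0\mathbf 1$ and
$\bar e_{k+1}=M_L\bar e_k+(1+\|L\|)\delta\mathbf 1$. For
$\theta\in(\rho(M_L),1)$ and large $\Gamma$, we have
$(1+\|LC\|)\|\bar e_k\|+\|L\|\delta\le\eps_k$. If $|x_k-z_k|\le\bar e_k$,
then \eqref{eq:obs} holds and the segment from $z_k$ to $x_k$ lies in
$\X$. Integrating $J_f-LC$ along it gives
$|x_{k+1}-z_{k+1}|\le\bar e_{k+1}$, which closes the induction.

In cases (b) and (c), consider the block starting at $k=iT$, $i<j$, and
put $r=\max\{2^{-i}r_0,\delta^\omega\}$. The pair $(z_k,\bbu)$ is
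admissible and $\delta\le r^{1/\omega}$. Assume inductively that
$e=x_k-z_k$ has norm at most $r$. We show that
$\|x_{k+T}-z_{k+T}\|\le r/2$ if $\bar r\le1$ is small enough.

In case (b), Taylor's theorem and $\delta\le r^2$ give a constant $c_2$
such that, whenever $\|\bu-\bbu\|\le1$,
\begin{align*}
\|x_{k+T}-\phi_T(z_k,\bu)-\Phi_T(z_k,\bu)e\|&\le c_2r^2,\\
\|\mathbf y-Y_T(z_k,\bu)-\mathcal O_T(z_k,\bu)e\|&\le c_2r^2 .
\end{align*}
Take $\bar r\le\sigma\bar\eta/(8c_2)$ and $\eta=8c_2r/\sigma$. Choose
$\xi$ and $G$ by Lemma~\ref{lem:one}, and set
\begin{equation}\label{eq:update}
z_{k+T}=\phi_T(z_k,\bu)+G\big(\mathbf y-Y_T(z_k,\bu)\big).
\end{equation}
By \eqref{eq:lp}, the new error is at most
\[
\frac r4+c_2r^2+\frac{c_2r^2}{\sigma\eta}\le\frac r4+\frac r8+\frac r8=\frac r2 .
\]

In case (c), there is $c_3$ such that $x_{k+T}$ and $\mathbf y$ are within
$c_3\delta$ of $\phi_T(x_k,\bu)$ and $Y_T(x_k,\bu)$, respectively. Take
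$\eta=r$, and choose $\xi$ by Lemma~\ref{lem:high} with $c_0=2c_3$. Pick
any $x'\in z_k\oplus\B_r$ with $\|\mathbf y-Y_T(x',\bu)\|\le c_3\delta$.
Such a point exists, since $x_k$ is one. Set $z_{k+T}=\phi_T(x',\bu)$. By
\eqref{eq:sec}, the new error is at most $r/3+c_3\delta$, which is at most
$r/2$ for small $\bar r$.

In both cases, $\|e\|$, $\eta$ and $\delta$ are $O(r)$. Lipschitz
dependence over $T$ steps gives
$\|x_{k+\ell}-\phi_\ell(z_k,\bbu)\|=O(r)$ for $0\le\ell\le T$. Together
with the bound on the new error, this shows that all three left sides in
\eqref{eq:obs} are $O(r)$ throughout the block. With $\theta=2^{-1/T}$, we
have $r\le2\max\{\theta^{k+\ell}r_0,\delta^\omega\}$ for $\ell<T$. The
claim follows for large $\Gamma$.
\end{proof}

\subsection{Predictor}
By \eqref{eq:obs}, the known variable $z_k$ follows the model with a
disturbance of size $\eps_k$. We can therefore predict it with
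state-feedback tubes in the sense of \cite{LCRM}. A \emph{stage} is a set
$Z\subset\real^n$ together with a law $\kappa:Z\to\real^m$. We write
$(Z,\kappa)\xrightarrow{\eps}Z^+$ if
\begin{gather}
Z\oplus\B_\eps\subset\X,\qquad \kappa(Z)\oplus\B_\eps\subset\U,\label{eq:safe}\\
(f+B\kappa)(Z)\oplus\B_\eps\subset Z^+ .\label{eq:succ}
\end{gather}
This relation is preserved when $\eps$ decreases.

An interval predictor is available when there are matrices $K$ and $M_K$
with
\begin{equation}\label{eq:K}
|J_f(x)-BK|\le M_K\ \text{ on }\X,\qquad\rho(M_K)<1,
\end{equation}
as under the controller half of \cite[Assumption 2]{BKSM}. Compute $s_0=0$
and $s_{k+1}=M_Ks_k+\eps_k\mathbf 1$ offline, and at time $k$ use
\begin{equation}\label{eq:int}
\begin{gathered}
Z_\ell=[\hat z_\ell-s_{k+\ell},\,\hat z_\ell+s_{k+\ell}],\\
\kappa_\ell(z)=\hat u_\ell-K(z-\hat z_\ell),\quad
\hat z_{\ell+1}=f(\hat z_\ell)+B\hat u_\ell .
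\end{gathered}
\end{equation}
If $Z_\ell\subset\X$, integrating \eqref{eq:K} along segments gives
\eqref{eq:succ} with $Z^+=Z_{\ell+1}$ and $\eps=\eps_{k+\ell}$.

\begin{rem}
We do not use the joint predictor \cite[Eq.~(4)]{BKSM}, because the
comparison system for its widths omits a coupling term. Take
$f(x)=2x+(x-\arctan x)/2$, $B=C=1$ and $A=K=L=2$, for which both spectral
radii in \cite[Assumption 2]{BKSM} equal $1/2$. If the process noise
interval has width at least $\pi$, the widths of that predictor satisfy
$\delta^z_{\ell+1}\ge\delta^z_\ell/2+2\delta^e_\ell+\pi/2$ and
$\delta^e_{\ell+1}\ge\delta^z_\ell+\delta^e_\ell/2$, so they diverge.
Bounding the estimation error separately avoids this.
\end{rem}

\section{Output-feedback MPC}
\subsection{Cost function}
Fix a horizon $N\ge T$. For safety, the cost $V_{N,k}$ may be any function
of the $N$ stages, and it may change with the data collected before time
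$k$. This includes the entropy-based exploration cost of \cite{BKSM}. For
stability, we use the predictor \eqref{eq:int} and
\begin{equation}\label{eq:cost}
V_N=\sum_{\ell=0}^{N-1}c(\hat z_\ell,\hat u_\ell)+V_f(\hat z_N).
\end{equation}

\subsection{Terminal region and controller}
\begin{assumption}\label{ass:term}
There is a stage $(\X_f,K_f)$ with
$(\X_f,K_f)\xrightarrow{\eps_N}\X_f$.
\end{assumption}

This is a state-feedback condition on one set. Neither \eqref{eq:K} nor
incremental stabilizability is required.

\subsection{Optimization problem}
The designer chooses a class $\mathcal S$ of stages that contains
$(\X_f,K_f)$. For example, the other stages may be intervals with affine
laws. At each time $k=jT$, the problem is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{(Z_\ell,\kappa_\ell)\in\mathcal S}\ &V_{N,k}\\
\text{s.t. }\ &z_k\in Z_0,\quad Z_N=\X_f,\\
&(Z_\ell,\kappa_\ell)\xrightarrow{\eps_{k+\ell}}Z_{\ell+1},\quad0\le\ell<N .
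\end{aligned}
\end{equation}
Algorithm~\ref{alg:mpc} combines it with the observer. Any feasible point
may be used in the first step.

\begin{algorithm}[t]
\caption{Probing Output-Feedback MPC at Time $k=jT$.}
\label{alg:mpc}
\begin{algorithmic}[1]
\State Given $z_k$, solve \eqref{eq:mpc}.
\State Compute $\bar u_{k+\ell}=\kappa_\ell(z_{k+\ell})$, $0\le\ell<T$,
along \eqref{eq:z}.
\State Choose $\eta$ and $\xi$ as in Proposition~\ref{prop:obs}.
\State Apply $\bu=\bbu+\eta\xi$ and record $\mathbf y$.
\State Compute $z_{k+T}$ as in Proposition~\ref{prop:obs}.
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility and stability}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:det} and \eqref{eq:smallness} hold.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{ass:term} holds and that
\eqref{eq:mpc} is feasible at $k=0$. Then, under Algorithm~\ref{alg:mpc}
and for every noise realization, \eqref{eq:mpc} is feasible at all times
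$jT$, and $x_k\in\X$ and $u_k\in\U$ for all $k\ge0$.
\item[(ii)] Suppose that $\X$ is compact, that a $\varrho$-safe
state-feedback controller exists, and that
\begin{equation}\label{eq:price}
r_0\le\frac{\varrho}{2\Gamma},\qquad
\delta\le\Big(\frac{\varrho}{2\Gamma}\Big)^{1/\omega}.
\end{equation}
Then both hypotheses of (i) hold for a terminal set that is a finite union
of cubes, with $K_f$ constant on each cube.
\end{enumerate}
In particular, for compact $\X$ and $\U$, any $B$, any $C\ne0$ and almost
every $C^3$ drift, both statements hold under \eqref{eq:smallness} with
$\omega=1/2$.
\end{thm}
\begin{proof}
(i) Suppose that \eqref{eq:mpc} has been feasible up to time $k=jT$. From
$z_k\in Z_0$, \eqref{eq:z} and \eqref{eq:succ}, we get
$z_{k+\ell}\in Z_\ell$ for $\ell<T$. By \eqref{eq:safe},
\[
z_{k+\ell}\oplus\B_{\eps_{k+\ell}}\subset\X,\qquad
\bar u_{k+\ell}\oplus\B_{\eps_{k+\ell}}\subset\U .
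\]
The same holds in the earlier blocks, so Proposition~\ref{prop:obs}
applies up to time $k+T-1$. The first two bounds in \eqref{eq:obs} give
$x_{k+\ell}\in\X$ and $u_{k+\ell}\in\U$. The third bound and
\eqref{eq:succ} give $z_{k+T}\in Z_T$.

At time $k+T$, delete the first $T$ stages and append $T$ copies of
$(\X_f,K_f)$. The retained stages have the same margins as before. The
appended stages have margins at most $\eps_N$, so they are feasible by
Assumption~\ref{ass:term}. This completes the induction.

(ii) Let $S$ be the set of all states that occur under the $\varrho$-safe
controller. For $x\in S$, let $u_x$ be the input it applies after some
history ending at $x$. Then $z_0\in S$ and
\[
x\oplus\B_\varrho\subset\X,\quad u_x\oplus\B_\varrho\subset\U,\quad
(f(x)+Bu_x)\oplus\B_\varrho\subset S .
\]
Partition $\real^n$ into half-open cubes of side
$\varrho/(2\max\{1,\max_\X\|J_f\|\})$. Let $\X_f$ be the union of the
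finitely many cubes that meet $S$. In each of them, pick $x\in S$ and set
$K_f=u_x$ on that cube. Every $z$ in the cube has $\|z-x\|\le\varrho/2$
and $\|f(z)-f(x)\|\le\varrho/2$. Hence
$(\X_f,K_f)\xrightarrow{\varrho/2}\X_f$. By \eqref{eq:price},
$\eps_k\le\varrho/2$ for all $k$. So Assumption~\ref{ass:term} holds, and
$N$ copies of $(\X_f,K_f)$ are feasible at $k=0$.

The final assertion follows from Proposition~\ref{prop:generic}(i).
\end{proof}

Since $\Gamma$ and $\bar r$ are valid for all subsets of $\X$, the
conversion \eqref{eq:price} from state to output feedback does not depend
on where obstacles are placed in $\X$.

Under \eqref{eq:K}, nominal terminal ingredients suffice and also give
convergence. Define
\[
\Delta=\sup\nolimits_k\big((1+\|K\|)\|s_k\|+\eps_k\big)=O(r_0+\delta^\omega).
\]

\begin{assumption}\label{ass:cost}
We have $V_f\ge0$ and $c(x,u)\ge\alpha(\|x\|)$ for some
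$\alpha\in\mathcal K_\infty$. There are a set $\hat\X_f$ and a law
$\hat K_f$ such that, for $x\in\hat\X_f$ and $x^+=f(x)+B\hat K_f(x)$,
\begin{gather*}
x^+\in\hat\X_f,\quad x\oplus\B_\Delta\subset\X,\quad
\hat K_f(x)\oplus\B_\Delta\subset\U,\\
V_f(x^+)+c(x,\hat K_f(x))\le V_f(x).
\end{gather*}
\end{assumption}

The \emph{interval problem} minimizes \eqref{eq:cost} over
$\hat z_0,\hat u_0,\dots,\hat u_{N-1}$. Its constraints are
\eqref{eq:int}, $z_k\in Z_0$, $\hat z_N\in\hat\X_f$, and \eqref{eq:safe}
for each stage with margin $\eps_{k+\ell}$. We require the solver to do at
least as well as the shifted previous solution. Let $\hat x_k$ denote the
center of the interval in use at time $k$.

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{ass:det} and~\ref{ass:cost}, \eqref{eq:smallness} and
\eqref{eq:K} hold. Run Algorithm~\ref{alg:mpc} with the interval problem,
starting from a feasible solution of cost $V^0$. Then the problem remains
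feasible, $x_k\in\X$ and $u_k\in\U$ for all $k$, and
\[
\sum_{k\ge0}\alpha(\|\hat x_k\|)\le V^0,\qquad
\|x_k-\hat x_k\|\le\Gamma_1(\theta_1^kr_0+\delta^\omega),
\]
where $\Gamma_1$ and $\theta_1<1$ do not depend on $r_0$ or $\delta$. In
particular, $\limsup_k\|x_k\|\le\Gamma_1\delta^\omega$.
\end{thm}
\begin{proof}
The stages \eqref{eq:int} satisfy \eqref{eq:succ}. As in
Theorem~\ref{thm:main}, the constraints therefore hold during the block,
and $z_{k+T}\in Z_T$. Shift the centers and nominal inputs by $T$ steps,
and extend them with $\hat K_f$. The new stages satisfy \eqref{eq:safe} by
the definition of $\Delta$, so this candidate is feasible. By
Assumption~\ref{ass:cost}, its cost is at most the previous cost minus
$\sum_{\ell<T}c(\hat z_\ell,\hat u_\ell)$. Summing over the blocks gives
the first inequality, and hence $\hat x_k\to0$. The second follows from
$\|x_k-\hat x_k\|\le\|s_k\|+\eps_k$, for any
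$\theta_1\in(\max\{\theta,\rho(M_K)\},1)$.
\end{proof}

\subsection{Optimality of the margins}
The exponent $\omega$ reflects a limit that applies to every controller,
even one with exact output measurements.

\begin{thm}\label{thm:lower}
Let $J_*=J_f(x_*)$, and suppose that the pair $(J_*,C)$ is not detectable.
Suppose that $\|J_f(x)-J_*\|\le H\|x-x_*\|^q$ on $x_*\oplus\B_1$ for some
$H>0$ and $q\ge1$, as holds with $q=1$ for any $f\in C^2$. Let
$0<\delta\le2H$. For every $x_0$ and every causal output-feedback
controller, there is a noise realization with $v\equiv0$ and
$\|w_k\|\le\delta$ for which
\[
\limsup_{k\to\infty}\|x_k-x_*\|\ge R:=\tfrac13\big(\delta/(2H)\big)^{1/(q+1)} .
\]
\end{thm}
\begin{proof}
Choose a complex vector $\zeta$ with $J_*\zeta=\lambda\zeta$,
$|\lambda|\ge1$, $C\zeta=0$ and $\|\zeta\|=\delta/2$. The forcing
$\tilde w_k=(\lambda/|\lambda|)^k\zeta$ drives
$e_{k+1}=J_*e_k+\tilde w_k$ from $e_0=0$ to $\|e_k\|\ge k\delta/2$. Taking
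real or imaginary parts gives an unbounded real solution with $Ce_k=0$ and
$\|\tilde w_k\|\le\delta/2$.

Suppose that the claim fails, and continue an arbitrary finite noise
sequence by zeros. The resulting trajectory satisfies $\|x_k-x_*\|<R$ from
some time $k_0$ on, and we take $k_0$ beyond the given sequence. Shift $e$
and $\tilde w$ to start at $k_0$, and let $k_1$ be the first time with
$\|e_{k_1}\|\ge2R$. For $k_0\le k<k_1$, replace the zero disturbance by
\[
w_k=\tilde w_k-\big(f(x_k+e_k)-f(x_k)-J_*e_k\big).
\]
Then $\|w_k\|\le\delta/2+H(3R)^{q+1}=\delta$. By induction, the outputs
and inputs are unchanged up to time $k_1$, and the state is $x_k+e_k$. At
time $k_1$, it is farther than $R$ from $x_*$.

Thus every finite noise sequence can be extended to one that causes a
further excursion. Repeating the extension gives a realization with
infinitely many excursions, which is a contradiction.
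\end{proof}

\section{Examples}
\subsection{An Open Set of Undetectable Systems}\label{sec:planar}
Write $x=(a,b)$, and let
\[
f(x)=\begin{bmatrix}1-\cos b\\2b\end{bmatrix}+\psi(x),\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Here $\psi$ is any $C^3$ map whose derivatives of orders zero to two are
bounded by a sufficiently small constant $\mu$.

\subsubsection{Our assumptions hold}
Take $\tau=3$ and $q=1$ in \eqref{eq:hidden}. Then $\Phi_1e=(0,t)$ for
some $t$. The last output and its derivative in $u_0$ give
$\partial_bf_1(x_1)t=\partial_b^2f_1(x_1)t=0$. These two derivatives of
$f_1$ are close to $\sin b_1$ and $\cos b_1$, so $t=0$. Hence
Assumption~\ref{ass:det}(b) holds for all compact constraints. Condition
\eqref{eq:K} holds with $K=[0\ \ 2]$ and $M_K$ close to the nilpotent
matrix $\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$.

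\subsubsection{The systems are not i-IOSS}
For $0<t\le1$, the difference
\[
f_1(a,s+\tfrac t2)-f_1(a,s-\tfrac t2)=2\sin s\,\sin\tfrac t2+O(\mu t)
\]
vanishes for some $|s|\le1/10$. The two states $(a,s\pm t/2)$ then have
successors with equal first components, and their gap grows by a factor of
at least $3/2$. A common input in $[-1,1]$ moves the new midpoint to the
next such zero. Thus arbitrarily close initial states produce identical
noise-free outputs until their distance exceeds one. This contradicts
i-IOSS. If the constraints contain these trajectories, the detectability
hypotheses of \cite{BKSM,KMA,SBM} all fail.

\subsubsection{The exponent is sharp}
For $\psi=0$, the equations $f(x)+Bu=x$ and $\partial_bf_1(x)=0$ have the
nondegenerate solution $(x,u)=0$. By the implicit function theorem, they
have a nearby solution $(x_*,u_*)$ for every $\psi$ as above. At $x_*$,
the vector $(0,1)$ is an unobservable eigenvector with eigenvalue close to
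$2$.

Let $\X=x_*\oplus\B_R$, $\U=[-1,1]$ and $z_0=x_*$, with $R$ small. By
\eqref{eq:K}, the law $u=u_*-K(x-x_*)$ is $\varrho$-safe for $\varrho$
proportional to $R$. Theorem~\ref{thm:main} therefore gives safety for
$\delta$ up to a constant multiple of $R^2$, provided that $r_0$ is at
most a small multiple of $R$. By Theorem~\ref{thm:lower}, no causal
output-feedback controller is safe beyond another constant multiple of
$R^2$, even if it knows $x_0$. So $\omega=1/2$ is optimal for every member
of this open family.

Some restriction on $r_0$ is also unavoidable. For $\psi=0$, initial
states whose second components differ by $2\pi$ give the same outputs
under every input, and their distance diverges.

\subsubsection{Higher orders}
For $f(x)=(b^{q+1},2b)$ and the same $B$ and $C$, differentiating the last
output $q$ times in $u_0$ shows detectability of order $q$ with $\tau=3$.
The same $K$ satisfies \eqref{eq:K} on $\B_1$, and Theorem~\ref{thm:lower}
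applies at the origin with this $q$. Hence the exponent in case (c) cannot
exceed $1/(q+1)$.

\subsection{Robotic Exploration}
Consider the unicycle of \cite{BKSM} without damping of the position, and
measure only the position $\mathrm p\in\real^2$:
\begin{gather*}
\mathrm p^+=\mathrm p+\Delta_t\mathrm v\,(\cos\vartheta,\sin\vartheta),\\
\vartheta^+=\vartheta+\Delta_tu^{(1)},\qquad
\mathrm v^+=(1-b_v)\mathrm v+\Delta_tu^{(2)} .
\end{gather*}
At any state with $\mathrm v=0$, the heading is an unobservable mode of
the linearization, and the lateral position is an uncontrollable one. Both
have eigenvalue one. If $\X$ contains such a state, neither gain in
\cite[Assumption 2]{BKSM} exists.

The system is nevertheless detectable of order one. Take $\tau=3$ in
\eqref{eq:hidden}. The position part of $\Phi_1e$ vanishes, and its other
components $e_\vartheta$ and $e_{\mathrm v}$ satisfy
\[
e_{\mathrm v}(\cos\vartheta_1,\sin\vartheta_1)
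+\mathrm v_1e_\vartheta(-\sin\vartheta_1,\cos\vartheta_1)=0 .
\]
Thus $e_{\mathrm v}=0$, and the derivative in $u_0^{(2)}$ gives
$e_\vartheta=0$. Theorem~\ref{thm:main} therefore applies with
$\omega=1/2$, for any compact constraints and any exploration cost. If
some state-feedback controller avoids the obstacles $\varrho$-safely, then
for small $\varrho$ position measurements suffice for noise of order
$\varrho^2$ and initial error of order $\varrho$. We do not claim that
this order is optimal for the unicycle.

\section{Conclusion and Future Work}
For generic smooth systems with compact constraints, small noise and a
small initial error, recursively feasible and safe output-feedback MPC
does not need uniform detectability. Probing reduces the problem to state
feedback with a disturbance of order $\sqrt\delta$, and this order cannot
be improved in general.

In cases (b) and (c), the constants $T$, $\Gamma$ and $\bar r$ come from
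compactness arguments, and we have not estimated their size. Computing
useful values for specific robots is a natural next step. We also leave
open whether the exponent $1/(q+1)$ is attained for $q\ge2$, and whether
the square-root law survives when the plan may change at every step.

\end{document}
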